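# Minimizing Shapley Distance Incentivizes Early Arrival in Known Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online cooperative game, each gain in value must be paid out at once and for good. Ge, Zhang, and Zhao (2026) measure the fairness of such payments by their distance to the Shapley value, and treat incentives for early arrival (I4EA) as a constraint on this objective. We show that the constraint costs nothing if the designer knows the game, though not the order, and needs Shapley-fairness only for that game. In every monotone game, including those classified as unsolvable, the Shapley-fair rule with the least expected distance has unique final shares and satisfies I4EA. It is a water-filling rule with one parameter per player. More generally, given any finitely supported prior over monotone games and orders, every irrevocable mechanism can be replaced by a water-filling mechanism that satisfies I4EA, keeps all expected shares, and increases no player's risk in the convex order.

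## Introduction

Many collaborations pay their members before everyone has joined. The payments then depend on the order of arrival. This exposes the players to chance, and it may reward them for waiting.

Ge et al. (2024) asked for mechanisms that make waiting unprofitable and pay the Shapley value on average over orders. They identified the 0-1 games in which this can be done with no advance information, and called them solvable. Ge, Zhang, and Zhao (2026) then introduced the *Shapley distance* to judge the order that actually occurs. In their analysis the two goals conflict. Splitting the value equally among the critical players is the natural fair choice, but it rewards delay. Their Egalitarian Value-Sharing mechanism (EVS) accepts a larger distance to restore the incentive.

The conflict has two possible causes: payments are irrevocable, and the mechanism does not know which game it faces. To separate them, we ask: *if the game is known and only the order is uncertain, how much Shapley distance does I4EA cost?*

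It costs none. In fact, whenever a mechanism rewards delay, it is possible to reduce some player's risk without increasing anyone else's. Our contributions are the following.

- For any finitely supported prior over monotone games and orders, we characterize the irrevocable mechanisms that are undominated in risk. Their final shares are exactly those of water-filling mechanisms. These satisfy I4EA, and no group can delay so that all its members strictly gain.
- For every known monotone game, we find the Shapley-fair irrevocable mechanism with the least expected Shapley distance, and show that it satisfies I4EA. It can be approximated using a number of simulated orders that is independent of the number of players.
- On solvable 0-1 games, this mechanism has strictly smaller expected distance than EVS outside an explicit family of quota games. The ratio can be exponential in the number of players.

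Our mechanisms have player-specific parameters fitted to the game or the prior, and they need not be Shapley-fair on subgames. The earlier impossibility for an uninformed designer therefore remains in force.

**Preliminaries** recalls the model and the earlier mechanisms. **Fairness as Low Risk** defines the comparison between mechanisms. **The Mechanism for Low Risk** presents water-filling and states the results, which are established in **The Proofs**.

### Related Work

**Incentives for Early Arrival.** The closest work is that of Ge, Zhang, and Zhao (2026), whose optimality theorem covers anonymous mechanisms on solvable 0-1 games. The model is due to Ge et al. (2024); see also Zhao et al. (2026). Zhang et al. (2025) obtain Shapley-fairness and I4EA for all monotone *cost* functions. Aziz, Guo, and Sun (2025) replace Shapley-fairness by participation axioms.

Lim (2026) also lets the designer know the game, and implements any efficient allocation without incentives to defer when payments may be negative. Our payments are non-negative. For convex games, paying the Shapley value of the current coalition already gives distance zero (Sprumont 1990).

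**Water-Filling.** At each arrival we use a parametric division rule (Young 1987), in the hydraulic form of Kaminski (2000). Our Lemma 1 is an instance of the optimality conditions for separable convex minimization over base polytopes (Fujishige 1980; Groenevelt 1991). Encoding an online allocation by one dual variable per recipient appears in Vee, Vassilvitskii, and Shanmugasundaram (2010). Our sampling analysis follows the drift-plus-penalty method (Neely 2010).

**Risk Sharing.** Landsberger and Meilijson (1994) show that every unconstrained allocation of a risk is weakly improved, in the convex order, by a comonotone one. Blier-Wong and Lauzier (2026) study when this survives constraints. In a known game the total value is constant, so comonotone shares are constant and often infeasible. Theorem 2 identifies what replaces them. Obtaining monotonicity by minimizing a sum of squares with fixed averages is an idea of Gutmann et al. (1991), applied to mechanism design by Gershkov et al. (2013).

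## Preliminaries

### The Model

Let $N$ be a set of $n$ players. All games are *monotone*: $v(\emptyset)=0$, and $v(T)\le v(S)$ whenever $T\subseteq S$. For an order $\pi$, let $p^\pi(i)$ consist of $i$ and the players before her. These sets and $\emptyset$ are the *prefixes* of $\pi$. We write $x(S)=\sum_{i\in S}x_i$ and $a^+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm.

The marginal contribution of $i$ is $\mathrm{MC}_i(v,\pi)=v(p^\pi(i))-v(p^\pi(i)\setminus\{i\})$. The Shapley value is $\mathrm{SV}(v)=\mathbb E[\mathrm{MC}(v,\pi)]$ (Shapley 1953). Unless stated otherwise, expectations are over a uniformly random order.

A *mechanism* $\phi$ takes a game on a subset of $N$ and an order of its players, and divides the value of that subset into non-negative shares. Once a prefix $S$ has arrived, the cumulative shares are $\phi(v_{|S},\pi_{|S})$.

**Definition 1.** For a game $v$, a mechanism is

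- **online individually rational (OIR)** if no cumulative share ever decreases;
- **I4EA** if no player increases her final share by moving later, with the order of the others fixed;
- **Shapley-fair (SF)** if $\mathbb E[\phi(v,\pi)]=\mathrm{SV}(v)$;
- **monotone on symmetric players (MOS)** if the earlier of two symmetric players never receives less.

Its **Shapley distance** is $\mathrm{SD}^\phi(v,\pi)=\|\phi(v,\pi)-\mathrm{SV}(v)\|^2$.

### The Early Solutions

Let $v$ be a 0-1 game with $v(N)=1$, and call $S$ *winning* if $v(S)=1$. Let $F$ be the shortest winning prefix of $\pi$. Its last member is the *marginal player*, and the *critical players* are
$$\mathrm{CR}=\{i\in F: v(F\setminus\{i\})=0\}.$$
The game is *unsolvable* if some order has exactly one critical player and she does not win alone. Otherwise it is *solvable*.

For a designer without advance information, any prefix might be the whole game. She therefore needs a stronger form of SF.

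**Definition 2.** A mechanism is **hereditarily SF** for $v$ if it is SF for $v_{|S}$ for every $S\subseteq N$.

It is this form of SF that is incompatible with OIR and I4EA on unsolvable games (Ge et al. 2024).

EVS pays the marginal player $1/m$, where $m$ counts the critical players after she is moved to the earliest position in which she remains marginal. The other critical players split the rest equally. EVS is OIR, I4EA, SF and MOS on solvable games (Ge, Zhang, and Zhao 2026, Theorem 2). Subgames of solvable games are solvable, so it is also hereditarily SF on them.

## Fairness as Low Risk

A prefix $S$ is paid $v(S)$ before anyone else arrives. Hence the final shares of every OIR mechanism lie in the polytope
$$P(v,\pi)=\{x\ge0:\ x(N)=v(N),\ \ x(S)\ge v(S)\text{ for every prefix }S\}.$$
For a game on a subset of the players, $N$ is replaced by that subset and absent players receive zero.

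**Definition 3.** A **prior** is a finite set $\Omega$ of pairs $\omega=(v,\pi)$, with probabilities $\mu_\omega>0$ summing to one. A **plan** $X$ selects a vector $X(\omega)\in P(\omega)$ for each $\omega\in\Omega$.

A known game is the prior with $v$ fixed and $\pi$ uniform. Every OIR mechanism defines a plan, and would do so even if it could see the whole order in advance.

Under SF, the expected Shapley distance is the sum of the variances of the shares. We use a more demanding comparison, which treats each player and each convex loss separately.

**Definition 4.** A plan $Y$ is **no riskier** than $X$, written $Y\preceq X$, if
$$\mathbb E_\mu[f(Y_i)]\le\mathbb E_\mu[f(X_i)]$$
for every player $i$ and every convex $f:\mathbb R\to\mathbb R$. A plan $X$ is **undominated** if no plan $Y\preceq X$ makes any of these inequalities strict.

Linear functions $f$ show that $Y\preceq X$ forces equal expected shares. In a known game, it also implies that $Y$ has no larger expected SD. Taking $f$ to be the distance to an interval shows that no player's range of shares widens.

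## The Mechanism for Low Risk

Give each player $i$ a *vessel*: a continuous, non-decreasing, unbounded function $h_i:[0,\infty)\to[0,\infty)$ with $h_i(0)=0$. When her vessel is filled to level $\ell_i$, her share is $h_i(\ell_i)$. New value flows to the lowest levels among the players present.

> **Mechanism 1: Water-Filling ($\mathrm{WF}_h$)**
>
> When a player arrives and completes the prefix $S$:
>
> 1. Set her level to $0$.
> 2. Find the least $t\ge0$ with $\sum_{i\in S}h_i(\max\{\ell_i,t\})=v(S)$.
> 3. For each $i\in S$, set $\ell_i\leftarrow\max\{\ell_i,t\}$ and raise her cumulative share to $h_i(\ell_i)$.

The number $t$ exists because the sum is continuous and unbounded, and at $t=0$ it equals the value of the previous prefix. While running, the mechanism evaluates $v$ only on the realized prefixes.

One family of vessels is especially useful. For a vector of *offsets* $\lambda\in\mathbb R^N$, let $W^\lambda$ be water-filling with
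$$h_i(z)=\Big(z+\lambda_i-\max_j\lambda_j\Big)^+.$$
In a 0-1 game, $W^\lambda$ pays $(\lambda_i+s)^+$ to each $i\in F$, where the real number $s$ makes the total one. We call $\lambda$ **calibrated** for $v$ if $W^\lambda$ is SF for $v$.

**Example 1.** Let a coalition win if it contains $A$ and at least one of $B,C$. This is the unsolvable example of Ge, Zhang, and Zhao (2026). The offsets $(2/5,0,0)$ give the following shares.

| Orders | $A$ | $B$ | $C$ |
|---|---|---|---|
| A-B-C, B-A-C | 7/10 | 3/10 | 0 |
| A-C-B, C-A-B | 7/10 | 0 | 3/10 |
| B-C-A, C-B-A | 3/5 | 1/5 | 1/5 |
| Average | 2/3 | 1/6 | 1/6 |

The average is the Shapley value, and nobody gains by delay. The mechanism is not SF for the subgame on $\{A,B\}$.

### Properties

Call $\pi'$ a *delay of $\pi$ by a group $G\ne\emptyset$* if $p^{\pi'}(j)\subseteq p^\pi(j)$ for every $j\notin G$. This covers all ways in which the members of $G$ can postpone their arrival times.

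**Theorem 1.** *For all vessels $h$ and every monotone game, $\mathrm{WF}_h$ is OIR and I4EA. Moreover, no delay by a group strictly increases the final shares of all its members.*

Thus the incentives hold even if the vessels were fitted to the wrong game. Our main result says that, as far as risk is concerned, no other mechanisms are needed.

**Theorem 2.** *Fix a prior over monotone games and orders.*

1. *For every plan $X$, there are vessels $h$ with $\mathrm{WF}_h\preceq X$.*
2. *A plan is undominated if and only if it coincides on $\Omega$ with some $\mathrm{WF}_h$.*

In a known game, an OIR mechanism that violates I4EA is therefore dominated. Applying part 1 to $X=\mathrm{MC}$ gives a guarantee that needs only a distribution over games.

**Corollary 1.** *Suppose a monotone game is drawn from a known distribution with finite support, and its players arrive in uniformly random order. Then some OIR and I4EA mechanism gives each player an expected share equal to her expected Shapley value. Both expectations include the draw of the game.*

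For the Shapley distance of a known game, offsets suffice.

**Theorem 3.** *Every monotone game $v$ has a calibrated vector $\lambda$, which can be chosen so that $W^\lambda$ is MOS for $v$. For every calibrated $\lambda$ and every plan $Y$ with $\mathbb E[Y]=\mathrm{SV}(v)$,*
$$\mathbb E[\mathrm{SD}^{Y}]\ \ge\ \mathbb E[\mathrm{SD}^{W^\lambda}]+\mathbb E\|Y-W^\lambda\|^2 .$$
*Hence $W^\lambda$ minimizes expected SD among all mechanisms that are OIR and SF for $v$. Every minimizer has the same final shares on $v$, and so is I4EA for $v$.*

Let $\mathrm{OPT}(v)$ denote this minimum. It is zero exactly when $\mathrm{SV}(v)$ lies in every $P(v,\pi)$, that is, in the core.

### Comparison in 0-1 Games

**Example 2.** Let a coalition win if it contains $A$, $B$ and at least one of $C,D$. This solvable game is the running example for EVS, and its Shapley value is $(5,5,1,1)/12$. EVS has distance $1/36$ in the four orders where $C$ and $D$ come first, and $1/12$ in the others. Its expected distance is $2/27$.

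The offsets $(3/10,3/10,0,0)$ are calibrated. They pay $(13,13,4,0)/30$ when $D$ is last, the symmetric vector when $C$ is last, and $(4,4,1,1)/10$ otherwise. The expected distance is $1/180$.

Call $v$ a *quota game* if there are disjoint sets $I,Q$, possibly empty, and an integer $k\ge2$ such that $S$ wins exactly when $S\cap I\ne\emptyset$ or $|S\cap Q|\ge k$.

**Theorem 4.** *For a monotone 0-1 game with $v(N)=1$, let $H(v)=\mathbb E[1/|\mathrm{CR}|]-\|\mathrm{SV}(v)\|^2$.*

1. *Every OIR and hereditarily SF mechanism has expected SD at least $H(v)$. This includes EVS when $v$ is solvable.*
2. *$H(v)\ge\mathrm{OPT}(v)$, with equality if and only if $v$ is a quota game.*
3. *For every even $n\ge4$, some solvable game has $H(v)\ge\frac14\binom{n}{n/2}\mathrm{OPT}(v)>0$. Another has $H(v)=\frac12-\frac1n$ and $\mathrm{OPT}(v)\le 2/\sqrt n$.*

### Finding the Offsets

Exact offsets come from a quadratic program over all orders. Approximate ones can be found by simulation before anyone arrives.

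> **Mechanism 2: Sampled Water-Filling**
>
> 1. Given $\varepsilon\in(0,1]$, set $T=\lceil\varepsilon^{-3}\rceil$ and $\lambda^1=0$.
> 2. For $t=1,\dots,T$, draw an independent uniform order $\sigma_t$ and set $\lambda^{t+1}=\lambda^t+\varepsilon\big(\mathrm{MC}(v,\sigma_t)-W^{\lambda^t}(v,\sigma_t)\big)$.
> 3. Draw $\tau$ uniformly from $\{1,\dots,T\}$, and run $W^{\lambda^\tau}$ on the real arrivals.

**Theorem 5.** *Let $v$ be monotone with $v(N)=1$. Mechanism 2, denoted $\phi$, uses $nT$ evaluations of $v$ in advance. It is OIR and I4EA for every outcome of its draws. With expectations over the draws and the real order,*
$$\|\mathbb E[\phi]-\mathrm{SV}(v)\|\le\varepsilon\qquad\text{and}\qquad\mathbb E[\mathrm{SD}^\phi]\le\mathrm{OPT}(v)+4\varepsilon .$$

## The Proofs

### Levels Certify the Outcome

Fix $h$, $v$ and $\pi$. Say that levels $\ell\ge0$ *certify* a vector $x\in P(v,\pi)$ if

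- $x_i=h_i(\ell_i)$ for every player $i$, and
- for every $z\ge0$, the set $U_z=\{i:\ell_i>z\}$ is a prefix with $x(U_z)=v(U_z)$.

For $u\ge0$, put $g_i(u)=\min\{z\ge0:h_i(z)\ge u\}$. Define $f_i(y)=\int_0^{y^+}g_i(u)\,du$. Since $g_i$ is non-negative and non-decreasing, $f_i$ is convex on $\mathbb R$.

**Lemma 1.** *The final levels of $\mathrm{WF}_h$ certify its outcome. Any certified vector is the unique minimizer of $\sum_if_i(x_i)$ over $P(v,\pi)$, and therefore equals that outcome.*

*Proof.* Levels never fall, so the mechanism is OIR and its outcome lies in $P(v,\pi)$. We check the condition on $U_z$ by induction over the arrivals. Consider a step with prefix $S$ and threshold $t$. For $z<t$, the new $U_z$ is $S$, whose shares sum to $v(S)$. For $z\ge t$, the step changes neither $U_z$ nor the shares of its members.

Now let $\ell$ certify $x$, and let $y\in P(v,\pi)$. Then
$$\sum_i\ell_i(y_i-x_i)=\int_0^\infty\big(y(U_z)-v(U_z)\big)\,dz\ge0 .$$
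We have $g_i(u)>\ell_i$ for $u>x_i$. By continuity of $h_i$, we also have $g_i(u)<\ell_i$ for $0\le u<x_i$. Hence $f_i(y_i)-f_i(x_i)\ge\ell_i(y_i-x_i)$, strictly if $y_i\ne x_i$. Summing over $i$ proves the claim. ∎

For the vessels of $W^\lambda$ and $y\ge0$, we get $f_i(y)=y^2/2+(\max_j\lambda_j-\lambda_i)y$. The total share is fixed, so $x=W^\lambda(v,\pi)$ is the point of $P(v,\pi)$ nearest to $\lambda$. Equivalently, $x\in P(v,\pi)$ and
$$(x-\lambda)\cdot(y-x)\ge0\quad\text{for all }y\in P(v,\pi).\tag{1}$$

### WF is OIR and I4EA

*Proof of Theorem 1.* OIR was shown above, and I4EA is the case of a group with one member.

Let $\pi'$ be a delay of $\pi$ by $G$. Write $x,\ell$ and $x',\ell'$ for the final shares and levels in the two orders. Suppose $x'_i>x_i$ for all $i\in G$. The totals agree, so some player $j$ has $x'_j<x_j$, and hence $\ell'_j<\ell_j$. Put
$$z=\ell'_j,\qquad U=\{i:\ell_i>z\},\qquad U'=\{i:\ell'_i>z\},\qquad J=U\setminus U'.$$
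Then $j\in J$. Every $i\in G$ has $\ell'_i>\ell_i$, so $J$ is disjoint from $G$.

By Lemma 1, $U$ is a prefix of $\pi$ and $U'$ is a prefix of $\pi'$. Each $k\in J$ therefore satisfies
$$U'\subseteq p^{\pi'}(k)\subseteq p^\pi(k)\subseteq U .$$
In particular, $U=U'\cup J$. If $k$ is the last member of $J$ in $\pi'$, then $p^{\pi'}(k)=U$. If $k$ is the first member of $J$ in $\pi$, then $p^\pi(k)\setminus\{k\}=U'$. So both sets are prefixes of both orders.

Since $x(U)=v(U)$ and $x'(U')=v(U')$, the prefix constraints give
$$x(J)\le v(U)-v(U')\le x'(J).$$
But $x'_k\le h_k(z)\le x_k$ for all $k\in J$, and $x'_j<x_j$. This is a contradiction. ∎

### WF Gives Exactly the Undominated Plans

*Proof of Theorem 2.* The plans $Z\preceq X$ form a non-empty compact set. Let $Y$ minimize $\sum_i\mathbb E_\mu[Z_i^2]$ over this set. We construct vessels that produce $Y$.

**A graph of possible changes.** Take a node $(i,\omega)$ for each $\omega\in\Omega$ and each player $i$ of $\omega$. With $e_i$ denoting a unit vector, add two kinds of arcs:

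- a *transfer arc* $(i,\omega)\to(j,\omega)$, for $i\ne j$, if $Y(\omega)+\delta(e_j-e_i)\in P(\omega)$ for all sufficiently small $\delta>0$;
- a *rising arc* $(i,\omega)\to(i,\omega')$ if $Y_i(\omega)<Y_i(\omega')$.

**No directed cycle contains a rising arc.** For a node $a=(i,\omega)$, let $u_a$ be the array with entry $1/\mu_\omega$ at $a$ and zero elsewhere. Associate the direction $u_b-u_a$ with the arc $a\to b$. Directions sum to zero around a cycle.

Suppose a cycle contains a rising arc. It also contains a transfer arc, because shares strictly increase along rising arcs. Summing over the arcs of the cycle, define
$$d=\sum_{\text{transfer }a\to b}(u_b-u_a)=\sum_{\text{rising }a\to b}(u_a-u_b).$$
The set of plans is convex, and each term of the first sum is a feasible direction at $Y$. So $Y+\delta d$ is a plan for small $\delta>0$.

Now take a term of the second sum, with $a=(i,\omega)$ and $b=(i,\omega')$. A step of size $\delta$ in this direction raises the smaller value $Y_i(\omega)$ by $\delta/\mu_\omega$. It lowers the larger value $Y_i(\omega')$ by $\delta/\mu_{\omega'}$. Choose $\delta$ small enough that the values do not cross. Then $\mathbb E_\mu[f(Y_i)]$ does not increase for any convex $f$, because the slope of $f$ over the lower interval is at most its slope over the upper one.

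Averaging these steps and using the convexity of $f$ gives $Y+\delta d\preceq Y\preceq X$ for small $\delta>0$. Along each such direction, the objective has derivative $2(Y_i(\omega)-Y_i(\omega'))<0$. So it also has negative derivative along $d$, contradicting the choice of $Y$.

**The vessels.** Let $L(a)\ge1$ be the number of nodes from which $a$ can be reached, including $a$ itself. Then $L$ is non-decreasing along every arc. It increases strictly along rising arcs, since these lie on no cycle. Thus
$$L(i,\omega)\le L(i,\omega')\quad\Longrightarrow\quad Y_i(\omega)\le Y_i(\omega').$$
We can therefore define a vessel $h_i$ by linear interpolation through $(0,0)$ and the points $(L(i,\omega),Y_i(\omega))$, continuing with slope one after the last point.

**The vessels produce $Y$.** Fix $\omega=(v,\pi)$, and write $y=Y(\omega)$ and $L_i=L(i,\omega)$. We claim that the levels
$$\ell_i=\min\{L_j:j\in p^\pi(i)\}$$
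certify $y$.

If $y_i>0$, there is a transfer arc from $i$ to every earlier player, because such a transfer lowers no prefix sum. Hence $\ell_i=L_i$. If $y_i=0$, then $0\le h_i(\ell_i)\le h_i(L_i)=0$. In both cases $y_i=h_i(\ell_i)$.

The levels are non-increasing along $\pi$, so each $U=\{i:\ell_i>z\}$ is a prefix. Suppose $y(U)>v(U)$. Then $y(U)>0$, and $U$ is not the whole player set. Let $i$ be the last member of $U$ with $y_i>0$, and let $j$ be the first player after $U$. By the definition of the levels, $L_j\le z<L_i$.

Every prefix $S$ containing $i$ but not $j$ lies within $U$, and so
$$y(S)=y(U)>v(U)\ge v(S).$$
A small transfer from $i$ to $j$ is therefore feasible. This gives $L_i\le L_j$, a contradiction. So $\ell$ certifies $y$, and Lemma 1 yields $y=\mathrm{WF}_h(\omega)$. This proves part 1.

**Part 2.** Suppose a plan $Z$ satisfies $Z\preceq\mathrm{WF}_h$. Apply Definition 4 to the functions $f_i$ of Lemma 1 and sum over $i$. For every $\omega$, the vector $\mathrm{WF}_h(\omega)$ is the unique minimizer of $\sum_if_i$ over $P(\omega)$. Since all $\mu_\omega$ are positive, $Z=\mathrm{WF}_h$ on $\Omega$. So $\mathrm{WF}_h$ is undominated.

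Conversely, let $X$ be undominated, and take $\mathrm{WF}_h\preceq X$ from part 1. All the defining inequalities must be equalities. Hence $X\preceq\mathrm{WF}_h$, and the previous paragraph gives $X=\mathrm{WF}_h$. ∎

### Calibrated WF Minimizes Expected SD

*Proof of Theorem 3.* **Existence.** Minimize $\frac12\mathbb E\|Z\|^2$ over plans with $\mathbb E[Z]=\mathrm{SV}$. The feasible set is compact and contains $\mathrm{MC}$, so a minimizer $X^*$ exists.

This is a convex quadratic program with linear constraints, so it has Lagrange multipliers. That is, for some $\lambda\in\mathbb R^N$, the plan $X^*$ minimizes
$$\mathbb E\big[\tfrac12\|Z\|^2-\lambda\cdot Z\big]$$
over all plans. This problem separates across orders, so $X^*(\pi)$ is the point of $P(v,\pi)$ nearest to $\lambda$. Hence $X^*=W^\lambda$, and $\lambda$ is calibrated.

**Optimality.** Let $\lambda$ be any calibrated vector, and write $X=W^\lambda$. Since $\mathbb E[Y-X]=0$, inequality (1) gives
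$$\mathbb E[(X-\mathrm{SV})\cdot(Y-X)]=\mathbb E[(X-\lambda)\cdot(Y-X)]\ge0 .$$
Expanding $\|(X-\mathrm{SV})+(Y-X)\|^2$ proves the stated inequality. Uniqueness follows, and Theorem 1 gives I4EA.

**MOS.** By uniqueness, $\lambda$ is calibrated exactly when (1) holds with $x=X^*(\pi)$ for every $\pi$. These inequalities are linear in $\lambda$, so the calibrated vectors form a convex set. This set is invariant under the permutations of players that preserve $v$.

Averaging over those permutations gives a calibrated vector in which symmetric players have equal offsets, and hence equal vessels. Levels are non-increasing along the order by Lemma 1, so MOS holds. ∎

### Hereditary SF Is Costly Outside Quota Games

*Proof of Theorem 4.* Let $\mathrm{ES}$ be the plan that splits the value equally among the critical players.

**Part 1.** Let $\phi$ be OIR and hereditarily SF. For $i\in S$, let $\Delta_i(S)$ be the payment to $i$ at the last arrival, averaged over the orders of $S$. Conditioning on the last player gives
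$$\mathrm{SV}_i(v_{|S})=\Delta_i(S)+\frac1{|S|}\sum_{j\in S\setminus\{i\}}\mathrm{SV}_i(v_{|S\setminus\{j\}}).$$
The mechanism $\mathrm{MC}$ satisfies the same identity. Therefore
$$\Delta_i(S)=\frac{v(S)-v(S\setminus\{i\})}{|S|}.$$

Let $S$ be a possible value of $F$, with $m$ critical players. A fraction $m/|S|$ of the orders of $S$ end with a critical player. In those orders, the payments at the last arrival in $S$ are the final shares. In the other orders, these payments are non-negative and sum to zero, so they vanish.

It follows that $\mathbb E[\phi\mid F]=\mathrm{ES}$. Taking $\phi=\mathrm{MC}$ shows that $\mathbb E[\mathrm{ES}]=\mathrm{SV}$. By Jensen's inequality,
$$\mathbb E[\mathrm{SD}^\phi]\ge\mathbb E\|\mathrm{ES}-\mathrm{SV}\|^2=H(v).$$

**Part 2.** By Theorem 3, $H(v)\ge\mathrm{OPT}(v)$, with equality exactly when $\mathrm{ES}=W^\lambda$ for some $\lambda$.

In a quota game, set $\lambda$ to $2$ on $I$, to $1$ on $Q$, and to $0$ elsewhere. If the marginal player is in $I$, both rules pay her everything. Otherwise both pay $1/k$ to each of the $k$ members of $F\cap Q$.

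Conversely, suppose $\mathrm{ES}=W^\lambda$. Then in every order, the critical players are exactly the members of $F$ with the largest offset. In particular, $\lambda$ is constant on each minimal winning coalition.

Let $I$ be the set of players who win alone, and let $Q$ be the union of the minimal winning coalitions of size at least two. These sets are disjoint. If $Q$ is empty, we are done. Otherwise, choose a minimal winning $M\subseteq Q$ that contains a player with the least offset in $Q$. For $j\in Q\setminus M$, let $j$ arrive first, followed by $M$. The marginal player lies in $M$, so her offset is at least $\lambda_j$. Thus $\lambda$ is constant on $Q$.

Let $k\ge2$ be the least size of a winning subset of $Q$, and let $M$ now be any such subset of size $k$. Take $i\in M$ and $j\in Q\setminus M$. If $(M\setminus\{i\})\cup\{j\}$ were losing, letting it arrive first, followed by $i$, would give $F=M\cup\{j\}$. Then $j$ would have the largest offset without being critical, a contradiction.

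So exchanging one member preserves winning, and all $k$-subsets of $Q$ win. Every minimal winning coalition is a singleton in $I$ or a subset of $Q$. Hence $v$ is a quota game.

**Part 3, first game.** Split $N$ into sets $V,R$ of size $r=n/2$. Let $S$ win if it contains $V$ and meets $R$. All members of $V$ are always critical, so the game is solvable. The marginal player lies in $R$ with probability $q=1/\binom nr\le1/6$. The Shapley values are therefore $q/r$ on $R$ and $(1-q)/r$ on $V$.

Each $j\in R$ belongs to $F$ with the same probability $\rho\ge1/2$. Pay $q/(r\rho)$ to each member of $F\cap R$, and split the remainder equally within $V$. This is an SF plan in which each member of $R$ gets at most $2q/r$. Every share is thus within $q/r$ of its Shapley value, so $\mathrm{OPT}(v)\le2q^2/r$. Also $\mathrm{OPT}(v)>0$, because a member of $R$ who arrives last receives nothing.

Under ES, the share of each $j\in R$ is either $0$ or $1/(r+1)$, with mean $q/r$. Summing these players' variances gives $H(v)\ge q/(r+1)-q^2/r$. Therefore
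$$\frac{H(v)}{\mathrm{OPT}(v)}\ge\frac{r}{2(r+1)q}-\frac12\ge\frac1{3q}-\frac12\ge\frac1{4q}.$$

**Part 3, second game.** Split $N$ into pairs, and let $S$ win if it contains one of the pairs. There are always exactly two critical players. So the game is solvable and $H(v)=1/2-1/n$.

Splitting the value equally over all of $F$ is SF by symmetry, and has expected distance $\mathbb E[1/|F|]-1/n$. A union bound gives $\Pr[|F|\le s]\le\binom s2/(n-1)$. With $K=\lceil\sqrt n\rceil$,
$$\mathbb E\Big[\frac1{|F|}\Big]=\sum_{s\ge1}\frac{\Pr[|F|\le s]}{s(s+1)}\le\frac{K-1}{2(n-1)}+\frac1K\le\frac2{\sqrt n}.$$
Hence $\mathrm{OPT}(v)\le2/\sqrt n$. ∎

### Sampled WF Is Nearly Optimal

*Proof of Theorem 5.* Each simulated order needs only its $n$ prefix values. The offsets do not depend on the real order, so Theorem 1 gives OIR and I4EA.

Write $x^t=W^{\lambda^t}(v,\sigma_t)$ and $m^t=\mathrm{MC}(v,\sigma_t)$. Both are probability vectors, and $\phi$ has the same distribution as $x^\tau$. The update rule gives
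$$\|\lambda^{t+1}\|^2-\|\lambda^t\|^2=2\varepsilon\,\lambda^t\cdot(m^t-x^t)+\varepsilon^2\|m^t-x^t\|^2.\tag{2}$$
For every $y\in P(v,\sigma_t)$, inequality (1) gives
$$2\lambda^t\cdot(y-x^t)\le2x^t\cdot(y-x^t)=\|y\|^2-\|x^t\|^2-\|y-x^t\|^2.\tag{3}$$

First take $y=m^t$ in (3). Since $\varepsilon\le1$, the right side of (2) is at most $\varepsilon$. Hence $\|\lambda^{T+1}\|^2\le\varepsilon T$. The bias is
$$b=\mathrm{SV}-\mathbb E[\phi]=\frac1T\sum_{t=1}^T\mathbb E[m^t-x^t]=\frac{\mathbb E[\lambda^{T+1}]}{\varepsilon T},$$
so $\|b\|\le(\varepsilon T)^{-1/2}\le\varepsilon$.

Next take $y=X^*(\sigma_t)$, where $X^*$ is the optimal plan of Theorem 3. Both $y$ and $m^t$ have mean $\mathrm{SV}$ and are independent of $\lambda^t$. So $\mathbb E[\lambda^t\cdot(m^t-y)]=0$. Combining (2), (3) and $\|m^t-x^t\|^2\le2$ gives
$$\mathbb E\|\lambda^{t+1}\|^2-\mathbb E\|\lambda^t\|^2\le\varepsilon\big(\mathbb E\|X^*\|^2-\mathbb E\|x^t\|^2\big)+2\varepsilon^2.$$
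Summing over $t$ and using $\lambda^1=0$ yields $\mathbb E\|\phi\|^2\le\mathbb E\|X^*\|^2+2\varepsilon$.

Finally, $\mathrm{OPT}(v)=\mathbb E\|X^*\|^2-\|\mathrm{SV}\|^2$ and $\|\mathrm{SV}\|\le1$. Therefore
$$\mathbb E[\mathrm{SD}^\phi]=\mathbb E\|\phi\|^2-\|\mathrm{SV}\|^2+2\,b\cdot\mathrm{SV}\le\mathrm{OPT}(v)+4\varepsilon,$$
as claimed. ∎
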